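# Sharp limits to the uniform law of the logarithm for Huber-type kernel regression estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximal deviation of Huber's kernel regression estimator, jointly in the design point and the threshold $k$. The errors are symmetric and independent of a real covariate, and we assume smoothness and bandwidth conditions that make the bias negligible. For errors of finite variance, we enclose the deviation almost surely between two values of an explicit variational problem. It follows that the law of the logarithm holds over $0<k\le k_n$ for all such errors if and only if $k_n=O(\{nh_n/\log(1/h_n)\}^{1/2})$. For polynomial tails and bandwidths we find, apart from boundary cases, the critical threshold and the limits beyond it. We then treat the plug-in confidence bands, assuming only a moment of some positive order. Their exact worst-case constant over $k\ge1$ is obtained by replacing $\int K^2$ with another functional of the kernel. The two functionals agree for log-concave kernels, but their ratio is unbounded over unimodal kernels.

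*Key words:* Huber smoother, uniform law of the logarithm, heavy tails, self-normalization.

## 1. Introduction

Consider independent copies $(X_i,Y_i)$ of a real pair with $Y=m(X)+\varepsilon$, where $X$ has density $g$ and $\varepsilon$ is symmetric and independent of $X$. Let $\psi_k(y)=\max(-k,\min(y,k))$. Given a kernel $K$ and a bandwidth $h=h_n$, put $K_i=K((x-X_i)/h)$. The Huber smoother $\hat m_{n,k}(x)$ is any solution $t$ of
$$\sum_{i=1}^nK_i\,\psi_k(Y_i-t)=0 .$$
As $k$ runs from $0$ to $\infty$, it moves from a local median to the Nadaraya–Watson estimator. Its asymptotic variance is $\sigma_k^2(x)/(nh)$, where
$$\sigma_k^2(x)=\frac{\kappa\,\mathbb E\psi_k^2(\varepsilon)}{g(x)\,\mathbb P(|\varepsilon|\le k)^2},\qquad \kappa=\int K^2(u)\,du .\tag{1.1}$$

Blondin [1] gives a law of the logarithm for M-smoothers. For fixed $k$, the maximal deviation over an interval is almost surely equivalent to $\{2\log(1/h)/(nh)\}^{1/2}\sup_x\sigma_k(x)$. He derives confidence bands by estimating $\sigma_k(x)$. His Corollary 2.1 also states the law uniformly over all $k>0$, which would allow $k$ to be chosen from the data. However, the class $\{\psi_k\}$ has the unbounded envelope $|y|$, and we shall see that this statement can fail for errors of finite variance. We determine how far the law extends in $k$, first with the true variance and then with the estimated one.

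For a fixed score function, strong uniform rates are due to Härdle, Janssen and Serfling [11], and the limit distribution of the maximal deviation to Härdle [10]. Einmahl and Mason [8] obtain exact constants over classes of functions; see also Deheuvels and Mason [4]. For an envelope with $p>2$ moments, [8] requires essentially $h\ge(\log n/n)^{1-2/p}$. We impose no such link between tails and bandwidth. Catoni [2] and Sun, Zhou and Fan [16] obtain sub-Gaussian deviation bounds from suitably growing thresholds, and Ding, Li and Xue [7] study the effect of the threshold on $L^2$ rates.

The closest precedent for our first theorem is the work of Lanzinger and Stadtmüller [12] on increments of partial sums with Weibull-type tails, where a Gaussian fluctuation combines with one large summand. Deviations caused by several large summands are studied in [14]. Our second theorem is related to the self-normalized limit theory of [3] and [15], and it adapts the supermartingale argument of de la Peña [13]. That theory divides a sum by the root of its own sum of squares. The plug-in variance of [1] weights the squares by $K_i$ instead of $K_i^2$, and this difference produces a new constant.

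Section 2 contains the assumptions and statements, and Section 3 the proofs.

## 2. Results

Fix a compact interval $I$ of positive length. Write
$$N=nh,\qquad \ell=\log(1/h),\qquad \tau=\tau_n=(N/\ell)^{1/2},\qquad \bar F(t)=\mathbb P(|\varepsilon|>t),\qquad g_0=\min_Ig .$$
The following conditions are in force throughout.

$(A.1)$ $\varepsilon$ is independent of $X$ and has an even Lipschitz density $f$ with $f(0)>0$. Also $\mathbb E|\varepsilon|^r<\infty$ for some $r>0$.

$(A.2)$ On a neighborhood of $I$, $g$ is Lipschitz and positive, and $m''$ exists and is bounded.

$(A.3)$ $K$ is an even Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$.

$(A.4)$ $h\searrow0$, $nh\nearrow\infty$, $nh/\ell\to\infty$ and $nh^5/\ell\to0$.

Condition $(A.4)$ is the bandwidth condition of [1]. Conditions $(A.1)$ and $(A.2)$ describe a submodel of the model in [1], so our counterexamples apply there. Our positive results are claimed for this submodel only.

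For a deterministic sequence $k_n\in(0,\infty]$, set
$$D_n^\pm=\Big\{\frac N{2\ell}\Big\}^{1/2}\sup_{0<k\le k_n}\ \sup_{x\in I}\ \pm\frac{\hat m_{n,k}(x)-m(x)}{\sigma_k(x)} .$$
The law of the logarithm on $(0,k_n]$ is the assertion that $D_n^\pm\to1$. When $\sigma^2=\mathbb E\varepsilon^2<\infty$, define
$$z_n=\frac{(2N\ell\kappa g_0\sigma^2)^{1/2}}{\|K\|_\infty},\qquad \pi_n(t)=-\log\{\tau^2\bar F(t)\},$$
and, for $s>0$,
$$L_n(s)=\sup\Big\{y+\frac1{z_n}\sum_{i=1}^jt_i\ :\ y\ge0,\ j\ge0,\ \tau\le t_i\le k_n,\ \ y^2+\frac1\ell\sum_{i=1}^j\pi_n(t_i)\le s\Big\}.\tag{2.1}$$

**Theorem 2.1** *Assume $(A.1$–$4)$ and $\sigma^2<\infty$. For every sequence $k_n$ and every $\eta\in(0,1)$, almost surely for all large $n$,*
$$(1-\eta)L_n(1-\eta)\le D_n^\pm\le(1+\eta)L_n(1+\eta).$$
*In particular, if $L_n(s)\to L(s)$ for $s$ near $1$ and $L$ is continuous at $1$, then $D_n^\pm\to L(1)$ almost surely.*

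To interpret (2.1), note that there are about $1/h$ disjoint windows. A window shows a Gaussian fluctuation of size $y$ with probability about $h^{y^2}$. An error of size $t$ at the peak of the kernel adds $t/z_n$ to the deviation and multiplies this probability by about $e^{-\pi_n(t)}$.

The theorem requires no regularity of the tail. It therefore gives the largest range of thresholds that is valid for every finite variance.

**Corollary 2.1** *Assume $(A.2$–$4)$. If $k_n=O(\tau_n)$, then $D_n^\pm\to1$ almost surely for every error law satisfying $(A.1)$ with finite variance. Otherwise, there is such a law for which $\limsup D_n^\pm=\infty$ almost surely.*

For a given tail the range is longer, and its endpoint has an exact constant.

**Corollary 2.2** *Assume $(A.1$–$3)$ and let $h=n^{-\beta}$ with $1/5\le\beta<1$. All limits below are almost sure.*

*(i) Let $\bar F(t)=t^{-p+o(1)}$ with $p>2$, and put $\rho=2\beta/\{(p-2)(1-\beta)\}$. If $\rho$ is not an integer and $k_n/z_n\to c\in[0,\infty)$, then*
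$$D_n^\pm\to\max_{j=0,\dots,\lfloor\rho\rfloor}\big\{jc+(1-j/\rho)^{1/2}\big\}.\tag{2.2}$$
*If $\rho<1$, then $D_n^\pm\to1$ for every sequence $k_n$. If $\rho>1$, then $D_n^\pm\to1$ if and only if*
$$\limsup k_n/z_n\le1-(1-1/\rho)^{1/2}.$$

*(ii) Let $t^2\bar F(t)=(\log t)^{-q+o(1)}$ with $q>1$, and let $k_n\sim c\,q\,z_n(\log\ell)/(2\ell)$ with $c>0$. Then $D_n^\pm\to1$ if $c\le1$, and $D_n^\pm\to(c+1/c)/2$ if $c>1$.*

**Remark 2.1** Take Student errors with three degrees of freedom and $h=n^{-2/5}$. The limit (2.2) is $\max(1,c+1/2)$, so $D_n^\pm\to\infty$ when $k_n=\infty$. Here $\sigma_k(x)$ is bounded above and away from zero. Hence Corollary 2.1 of [1] fails without a tail condition, although its limiting constant is finite.

### On the plug-in confidence bands

Following [1], estimate the three unknown quantities in (1.1) by
$$\hat g=\frac1N\sum K_i,\qquad \hat v=\frac{\sum K_i\psi_k^2(Y_i-\hat m_{n,k}(x))}{\sum K_i},\qquad \hat w=\frac{\sum K_i\mathbf 1\{|Y_i-\hat m_{n,k}(x)|\le k\}}{\sum K_i},$$
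and put $\hat\sigma_k^2(x)=\kappa\hat v/(\hat g\hat w^2)$. (The square on $\hat w$, which (1.1) requires, is missing from display (2.3) of [1].) Let
$$\hat D_n^\pm=\Big\{\frac N{2\ell}\Big\}^{1/2}\sup_{k\ge1}\ \sup_{x\in I}\ \pm\frac{\hat m_{n,k}(x)-m(x)}{\hat\sigma_k(x)} .$$
The relevant functional of the kernel is
$$\kappa^*=\inf\{s>0:\Gamma(a,s)\le0\text{ for all }a>0\},\qquad \Gamma(a,s)=\int\big\{\cosh(aK(u))\,e^{-a^2sK(u)/2}-1\big\}\,du .$$
The function $\Gamma$ decreases in $s$, and $\Gamma(a,s)=a^2(\kappa-s)/2+O(a^4)$ as $a\to0$. Together with $\cosh y\le e^{y^2/2}$, this gives $\kappa\le\kappa^*\le\|K\|_\infty$.

**Theorem 2.2** *Assume $(A.2$–$4)$.*

*(i) For every error law satisfying $(A.1)$, almost surely*
$$1\le\liminf\hat D_n^\pm\le\limsup\hat D_n^\pm\le(\kappa^*/\kappa)^{1/2}.$$

*(ii) If in addition $\sigma^2<\infty$, then $\hat D_n^\pm\to1$ almost surely.*

*(iii) There is an error law satisfying $(A.1)$, with finite moments of all orders below $2$, for which $\limsup\hat D_n^\pm=(\kappa^*/\kappa)^{1/2}$ almost surely. The Nadaraya–Watson estimator alone reaches this value.*

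Thus, for any $s>\kappa^*$, the bands
$$\hat m_{n,k}(x)\pm\Big\{\frac{2\ell\,s\,\hat v}{N\hat g\hat w^2}\Big\}^{1/2}$$
eventually contain $m(x)$ for all $x\in I$ and all $k\ge1$ at once. For $s<\kappa^*$ this fails under some error law.

**Proposition 2.1** *Let $K$ satisfy $(A.3)$. If $\|K\|_\infty\le2\kappa$, and in particular if $K$ is log-concave, then $\kappa^*=\kappa$. The ratio $\kappa^*/\kappa$ is unbounded over the unimodal kernels satisfying $(A.3)$.*

With the Epanechnikov, biweight or triangular kernel, we therefore have $\hat D_n^\pm\to1$ even for Cauchy errors. A sufficiently peaked kernel can make the plug-in bands too narrow, infinitely often, by any prescribed factor.

## 3. Proofs

We first linearize the estimator over the whole range of $k$. The upper bounds then follow from two exponential inequalities. The lower bounds follow by finding one exceptional window among many disjoint ones.

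All $o$ and $O$ terms are uniform in $x\in I$ and in $k$, and hold almost surely when they are random. By $(A.4)$, we have $\tau\to\infty$, $h^2=o(1/\tau)$, and $(\log n)/6\le\ell\le\log n$ for large $n$. Note that $(N\ell)^{1/2}=N/\tau=\tau\ell$.

Let $\mathcal N=\{\lceil e^{\sqrt i}\rceil:i\ge1\}$. Every positive power of $h$ is summable along $\mathcal N$. Let $n'$ be the least element of $\mathcal N$ with $n'\ge n$, and write $h',\ell'$ for the values at $n'$. Then $n'/n\to1$, and the monotonicity in $(A.4)$ gives $h'/h\to1$.

We use two known facts. The first follows from Talagrand's inequality [17], the moment bound in [9, Proposition 2.1] and the Borel–Cantelli lemma.

**Fact 1.** Let $\mathcal F_n$ be pointwise measurable classes of functions bounded by $b_n$. Suppose that, for every probability measure $P$ and every $\delta\in(0,1)$, $\mathcal F_n$ is covered by $(A/\delta)^\nu$ balls of $L^2(P)$-radius $\delta b_n$. Let $\mathcal I_n$ be a deterministic set of at most $2n$ indices, with $|\mathcal I_n|\sup_{F\in\mathcal F_n}\mathbb EF^2\le V_n$. Then almost surely, for large $n$,
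$$\sup_{F\in\mathcal F_n}\Big|\sum_{i\in\mathcal I_n}\{F(X_i,\varepsilon_i)-\mathbb EF\}\Big|\le C(A,\nu)\{(V_n\ell)^{1/2}+b_n\ell\}.$$

We apply this to products of a kernel translate and a bounded function of $(Y,\varepsilon)$, and to differences of two such products. The subgraphs of the second factor are always described by a fixed number of polynomial inequalities of bounded degree, so they form a VC class. Since $K$ has bounded variation, the covering condition holds with fixed $A,\nu$; see [18, Section 2.6].

**Fact 2** (Gärtner–Ellis; [5, Theorem 2.3.6]). Suppose that $\ell^{-1}\log\mathbb E e^{\ell\langle\alpha,Z_n\rangle}\to\Lambda(\alpha)$, with $\Lambda$ finite and differentiable on $\mathbb R^d$. Then $Z_n$ lies in any given neighborhood of $\nabla\Lambda(\alpha)$ with probability at least $h^{\langle\alpha,\nabla\Lambda(\alpha)\rangle-\Lambda(\alpha)+o(1)}$.

Fix $x_0\in I$ with $g(x_0)=g_0$. Let $\mathcal X_n$ be a maximal $3h$-separated set of points of $I$ within $1/\ell$ of $x_0$. Its cardinality is of order $1/(\ell h)$. By the *Poisson sample* we mean a sample whose size is an independent Poisson variable of mean $n$. The next lemma is the usual Poissonization argument, as in [6].

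**Lemma 3.1** *For $x\in\mathcal X_n$, let $E_{n,x}$ be an event determined by the set of observations with $|X_i-x|\le h$. Suppose that, along a sequence of values of $n$, each $E_{n,x}$ has probability at least $h^{1-\eta}$ for the Poisson sample, where $\eta>0$. Then almost surely, for all large $n$ in this sequence, some $E_{n,x}$ occurs for the original sample.*

*Proof.* The events are independent for the Poisson sample, whose size equals $n$ with probability at least $1/(e\sqrt n)$. So the probability that none occurs for the original sample is at most $e\sqrt n\exp(-|\mathcal X_n|h^{1-\eta})$, which is summable. □

### Linearization

Put $\phi_k=\psi_k/(k\wedge1)$, $v_k=\mathbb E\phi_k^2(\varepsilon)$ and $w_k=\mathbb P(|\varepsilon|\le k)/(k\wedge1)$. Then $v_k\ge v_1>0$, and $w_k$ is bounded above and away from zero. Define
$$S=S_n(x,k)=\sum_{i=1}^nK_i\phi_k(\varepsilon_i),\qquad U=\frac{S}{Ng(x)w_k}.$$

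**Lemma 3.2** *Under $(A.1$–$4)$, uniformly in $x\in I$ and $k>0$,*
$$U=O\big((k\vee1)/\tau\big),\qquad \hat m_{n,k}(x)-m(x)=U+o(|U|+1/\tau).$$

*Proof.* The first claim is Fact 1 for the centered summands $K_i\psi_k(\varepsilon_i)/k$. For the second, let $\Delta_i=m(X_i)-m(x)$ and consider the nonincreasing function
$$R(\theta)=\sum K_i\phi_k(\varepsilon_i+\Delta_i-\theta).$$

The derivative of $\Delta\mapsto\mathbb E\phi_k(\varepsilon+\Delta)$ is $\mathbb P(|\varepsilon+\Delta|\le k)/(k\wedge1)$. It is bounded and Lipschitz, uniformly in $k$. Also $\phi_k$ is monotone, and is either bounded by $1$ or $1$-Lipschitz. Hence, for $|\Delta|\le1$,
$$\mathbb E\phi_k(\varepsilon+\Delta)=w_k\Delta+O(\Delta^2),\qquad \mathbb E\{\phi_k(\varepsilon+\Delta)-\phi_k(\varepsilon)\}^2=O(|\Delta|).$$
Let $|\theta|\le\tau^{-1/4}$. By $(A.2)$ and the symmetry of $K$,
$$\mathbb ER(\theta)=-Ng(x)w_k\theta+O\big(N(h^2+\theta^2)\big).$$
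By Fact 1, $R(\theta)-S-\mathbb ER(\theta)=O(\{N\ell(h+\tau^{-1/4})\}^{1/2}+\ell)=o(N/\tau)$. Therefore
$$R(\theta)=Ng(x)w_k\{U-\theta+o(|\theta|+1/\tau)\}.\tag{3.1}$$

If $k>\tau^{1/2}$, then (3.1) extends to $|\theta|\le k/4$. Indeed, the terms with $|\varepsilon_i|\le\tau^{1/2}/2$ are then not clipped. So $\{R(0)-R(\theta)\}/\theta$ lies between $\sum K_i\mathbf 1\{|\varepsilon_i|\le\tau^{1/2}/2\}$ and $\sum K_i$. Both sums are $Ng(x)(1+o(1))$ by Fact 1, and $w_k=1+o(1)$.

By the first claim, for every $k$ and fixed $\eta\in(0,1)$, the two points $\theta=U\pm\eta(|U|+1/\tau)$ eventually lie in the range where (3.1) holds. There $R$ takes strictly opposite signs, so every zero of $R$ lies between them. □

With $\zeta=\{2N\ell\kappa g(x)v_k\}^{1/2}$, the lemma gives
$$\Big\{\frac N{2\ell}\Big\}^{1/2}\frac{\hat m_{n,k}(x)-m(x)}{\sigma_k(x)}=\frac S\zeta+o\Big(\frac{|S|}\zeta+1\Big).\tag{3.2}$$

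### Errors of finite variance

Let $\sigma^2<\infty$. Since $t^2\bar F(t)\to0$, we can choose $u=u_n\to\infty$ with $u=o(\tau)$ and $\tau^2\bar F(u)\to0$. We may assume $u_n=u_{n'}$. Note that $\pi_n(u)\to\infty$. Set
$$G_n(x,k)=\frac1\zeta\sum_{i=1}^nK_i\phi_k(\varepsilon_i)\mathbf 1\{|\varepsilon_i|\le u\},$$
$$\mathcal O_n(x)=\{i\le n:|X_i-x|\le h,\ |\varepsilon_i|>u\},\qquad \Pi_n(x)=\frac1\ell\sum_{i\in\mathcal O_n(x)}\pi_n(|\varepsilon_i|).$$
A summand $\xi$ of $G_n$ is symmetric and bounded by $O(u/(\tau\ell))=o(1/\ell)$. Moreover, $n\mathbb E\xi^2=(1+o(1))/(2\ell)$. Thus, for fixed $\lambda$,
$$n\big(\mathbb Ee^{2\lambda\ell\xi}-1\big)=(\lambda^2+o(1))\ell.\tag{3.3}$$

**Lemma 3.3** *Almost surely, $\limsup_n\sup_{x\in I,\,k>0}\{G_n(x,k)^2+\Pi_n(x)\}\le1$. In particular, $\sup_x|\mathcal O_n(x)|=o(\ell)$.*

*Proof.* Fix a small $\delta>0$. Define $\Pi_n^*$ like $\Pi_n$, with the window $|X_i-x|\le3h$, and let $\chi$ be the contribution of one observation to it. Since $\bar F(|\varepsilon|)$ is uniform on $(0,1)$,
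$$n\big(\mathbb Ee^{(1-\delta)\ell\chi}-1\big)\le CN\tau^{-2(1-\delta)}\frac{\bar F(u)^\delta}{\delta}=\frac{C\ell}\delta\{\tau^2\bar F(u)\}^\delta=o(\ell).$$
No observation contributes to both $G_n$ and $\Pi_n^*$, and $e^{a+b}-1=(e^a-1)+(e^b-1)$ when $ab=0$. So (3.3) and Markov's inequality give
$$\mathbb P\{2\lambda G_n(x,k)-\lambda^2+(1-\delta)\Pi_n^*(x)>1+\delta\}\le h^{1+\delta-o(1)}.$$

The curve $k\mapsto\phi_k/\sqrt{v_k}$ is continuous in $L^2(f)$ and has limits at $0$ and $\infty$. It therefore has a finite $\delta$-net. Take a union bound over this net, a grid of $I$ of mesh $\delta h$, and a $\delta$-grid of $\lambda\in[-2,2]$ containing $\pm2$. The result is summable along $\mathcal N$. Outside the exceptional events, the choices $\lambda=\pm2$ force $|G_n|\le2$. Choosing $\lambda$ nearest to $G_n$ then shows that, almost surely for large $n'$,
$$G_{n'}(x',k')^2+(1-\delta)\Pi_{n'}^*(x')\le1+\delta+\delta^2\tag{3.4}$$
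at all net points $(x',k')$.

Given $(n,x,k)$, take the nearest net point $(x',k')$ at time $n'$. Then $\mathcal O_n(x)$ is contained in the index set of $\Pi_{n'}^*(x')$. Also $\pi_n-\pi_{n'}=o(1)$ and $\pi_n(u)\to\infty$. Hence $\Pi_n(x)\le(1+o(1))\Pi_{n'}^*(x')$.

Apply Fact 1 to $G_n(x,k)-G_{n'}(x',k')$ with $b_n=o(1/\ell)$. For the indices $i\le n$ we may take $V_n=(C\delta^2+o(1))/\ell$, and for $n<i\le n'$ we may take $V_n=o(1/\ell)$. The difference is thus at most $C\delta+o(1)$ in absolute value, with $C$ independent of $\delta$. Letting $\delta\to0$ in (3.4) proves the first claim. The second follows from $|\mathcal O_n(x)|\le\ell\,\Pi_n(x)/\pi_n(u)$. □

**Proof of Theorem 2.1.** *Upper bound.* We have
$$\frac{|S|}\zeta\le|G_n(x,k)|+\frac{\|K\|_\infty}\zeta\sum_{i\in\mathcal O_n(x)}|\phi_k(\varepsilon_i)|.$$
The terms with $|\psi_k(\varepsilon_i)|<\tau$ contribute $o(\ell)\tau/\zeta=o(1)$. If any other term is present, then $k\ge\tau$, so $v_k=\sigma^2+o(1)$ and $\|K\|_\infty/\zeta\le(1+o(1))/z_n$. For these terms put $t_i=|\psi_k(\varepsilon_i)|\in[\tau,k_n]$. Since $\pi_n(t_i)\le\pi_n(|\varepsilon_i|)$, Lemma 3.3 shows that $y=|G_n(x,k)|$ and the $t_i$ are feasible for $L_n(1+\eta)$. We conclude by (3.2), using $L_n(1+\eta)\ge1$.

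*Lower bound.* For large $n$, $L_n(1-\eta)$ is finite. Choose feasible $y,t_1,\dots,t_j$ whose value is within $1/n$ of it. Then $y\le1$ and $j\le\ell/\pi_n(\tau)=o(\ell)$. Take $k=\max t_i$ if $j\ge1$, and $k=k_n\wedge1$ if $j=0$. Fix a small $\delta>0$. For $x\in\mathcal X_n$, let $E_{n,x}$ be the intersection of two events:

(a) $G_n(x,k)>y-\delta$.

(b) $\mathcal O_n(x)$ has exactly $j$ elements, which can be labelled so that the $i$-th has error above $t_i$ and kernel weight at least $(1-\delta)\|K\|_\infty$.

For the Poisson sample, (a) and (b) are independent, and (3.3) is the logarithm of $\mathbb Ee^{2\lambda\ell G_n}$. By Fact 2, applied along subsequences on which $y$ converges, (a) has probability at least $h^{y^2+o(1)}$.

The expected size of $\mathcal O_n(x)$ is $O(N\bar F(u))=o(\ell)$. The region prescribed for the $i$-th point has intensity at least $c_\delta N\bar F(t_i)=c_\delta\ell e^{-\pi_n(t_i)}$, with $c_\delta>0$. Since $j!\le(c_\delta\ell)^j$ for large $n$, (b) has probability at least
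$$\frac{e^{-o(\ell)}}{j!}\prod_{i=1}^jc_\delta\ell e^{-\pi_n(t_i)}\ge\exp\Big\{-o(\ell)-\sum_{i=1}^j\pi_n(t_i)\Big\}.$$
So $E_{n,x}$ has probability at least $h^{1-\eta+o(1)}$, and Lemma 3.1 applies.

On $E_{n,x}$ we have
$$\frac S\zeta\ge y-\delta+(1-\delta-o(1))\frac1{z_n}\sum_{i=1}^jt_i,$$
because $g(x)\to g_0$ and $v_k\le\sigma^2$ for $k\ge1$. Since $L_n(1-\eta)\ge(1-\eta)^{1/2}$, a small enough $\delta$ and (3.2) give the bound for $D_n^+$. The process $S$ is symmetric, so the same bound holds for $D_n^-$. □

Both counterexamples use densities of the form
$$f=\Big(1-\sum_jp_j\Big)f_0+\sum_j\frac{p_j}2\big\{f_0(\cdot-t_j)+f_0(\cdot+t_j)\big\},\qquad f_0(y)=(1-|y|)_+,\tag{3.5}$$
with $\sum p_j\le1/2$. These are even, Lipschitz and positive at $0$.

**Proof of Corollary 2.1.** In (2.1) we always have $j=o(\ell)$, and $z_n$ is a constant multiple of $\tau\ell$. So $k_n=O(\tau)$ implies $L_n(s)\to\sqrt s$.

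Otherwise, choose $n_1<n_2<\cdots$ such that $k_n\ge2^j\tau$, $\ell\ge j^2$ and $\tau\ge1$ at $n=n_j$. In (3.5) take $t_j=2^j\tau_{n_j}+1$ and $p_j=8^{-j}\tau_{n_j}^{-2}$. The variance is finite. At $n=n_j$ we have $\pi_n(2^j\tau)\le j\log8$, so $\lfloor\ell/(5j)\rfloor$ copies of $2^j\tau$ are feasible for $L_n(1/2)$. Their value is of order $2^j/j$, which tends to infinity. □

**Proof of Corollary 2.2.** (i) Uniformly for $\tau\le t\le Cz_n$, we have $\log t\sim\frac12\log N$, and hence $\pi_n(t)/\ell\to1/\rho$. If $k_n/z_n\to c$ and $s\rho$ is not an integer, it follows that
$$L_n(s)\to\max_{0\le j<s\rho}\{jc+(s-j/\rho)^{1/2}\}.$$
This proves (2.2). If $\rho<1$, then $\pi_n(\tau)>s\ell$ for $s$ near $1$ and large $n$, so only $j=0$ is feasible, whatever $k_n$ is.

Now let $\rho>1$. The function $j\mapsto jc+(1-j/\rho)^{1/2}$ is concave on $[0,\rho]$ and equals $1$ at $0$. It is therefore at most $1$ at all integers exactly when it is at most $1$ at $j=1$. Letting $s\to1$ from either side gives the criterion for $k_n=cz_n$. The general case follows because $D_n^\pm$ is nondecreasing in $k_n$ and $L_n(s)\ge\sqrt s$.

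(ii) Here $k_n$ is of order $\tau\log\ell$, so $\pi_n(t)\sim q\log\ell$ uniformly on $[\tau,k_n]$. Thus
$$L_n(s)\to\max_{0\le b\le s}\{cb/2+(s-b)^{1/2}\}.$$
This limit is continuous in $s$ and has the stated value at $s=1$. □

### The estimated variance

We now drop the assumption $\sigma^2<\infty$ and take $k\ge1$, so that $\phi_k=\psi_k$. Put
$$Q=Q_n(x,k)=\sum_{i=1}^n K_i\psi_k^2(\varepsilon_i).$$
By Fact 1, $Q\ge Q_n(x,1)=Ng(x)v_1(1+o(1))$.

**Lemma 3.4** *Almost surely, $\limsup_n\sup_{x\in I,\,k\ge1}|S|/(2\ell Q)^{1/2}\le(\kappa^*)^{1/2}$.*

*Proof.* Fix $s>\kappa^*$ and let $\gamma(a,y)=\cosh(ay)e^{-a^2sy/2}-1$. For $a\ge2/s$ we have $\gamma(a,y)\le0$ for all $y\ge0$. For $0\le a\le2/s$ and $0\le y\le\|K\|_\infty$, there are constants $c,C>0$ with
$$|\gamma|+|\partial_y\gamma|\le Ca^2,\qquad \Gamma(a,s)\le\Gamma(a,\kappa^*)-ca^2\le-ca^2 .$$
Put $K^\delta=(K-\delta)_+$. It follows that, for small $\delta$ and large $n$,
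$$\int\gamma\big(a,K^\delta(t)\big)\,g(x-ht)\,dt\le0\qquad\text{for all }a\ge0,\ x\in I.\tag{3.6}$$

Fix $n'\in\mathcal N$, $x'\in I$, $k'\ge1$ and $\lambda\in\mathbb R$. Let $K_i'=K^\delta((x'-X_i)/h')$, and let $S_\nu'$ and $Q_\nu'$ be the sums of $K_i'\psi_{k'}(\varepsilon_i)$ and $K_i'\psi_{k'}^2(\varepsilon_i)$ over $i\le\nu$. Apply (3.6) with $a=|\lambda\psi_{k'}(\varepsilon_i)|$. By symmetry and independence, $\exp(\lambda S_\nu'-\lambda^2sQ_\nu'/2)$ is a supermartingale in $\nu$. By the maximal inequality, outside an event of probability at most $(h')^{1+\delta}$,
$$\lambda S_\nu'-\lambda^2sQ_\nu'/2\le(1+\delta)\ell'\qquad\text{for all }\nu.\tag{3.7}$$
Put $A=1/r$, with $r$ from $(A.1)$. Let $x'$ range over a grid of mesh $\delta^2h'$. Let $k'$ and $|\lambda|$ range over the integer powers of $1+\delta$ in $[1,(n')^A]$ and $[(n')^{-A-1},1]$ respectively. There are $O(\ell'^2/h')$ triples, so almost surely (3.7) holds for all of them once $n'$ is large.

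By $(A.1)$, eventually $\max_{i\le n}|\varepsilon_i|\le n^A$, so we need only consider $k\le n^A$. We may also restrict $(x,k)$ to a grid of mesh $n^{-2A-3}$, since this changes $S$ and $Q$ by $o(1)$. For each such $(x,k)$, take the nearest $x'$ and the $k'$ with $k'\le k<(1+\delta)k'$. As $K$ is Lipschitz and $h'/h\to1$, for small $\delta$ and large $n$ we have
$$0\le K_i-K_i'\le\min(K_i,2\delta).\tag{3.8}$$
In particular $Q_n'\le Q$. The number $\lambda_0=\{2\ell/(sQ)\}^{1/2}$ exceeds $n^{-A-1}$ and tends to $0$. Applying (3.7) with $\lambda_0\le|\lambda|\le(1+\delta)\lambda_0$ and both signs gives
$$|S_n'|\le(1+\delta+o(1))(2s\ell Q)^{1/2}.$$

Finally, $S-S_n'=\sum d_i\,\mathrm{sign}(\varepsilon_i)$, where $d_i=K_i|\psi_k(\varepsilon_i)|-K_i'|\psi_{k'}(\varepsilon_i)|$. By (3.8), $\sum d_i^2\le C\delta Q$. Given all $(X_i,|\varepsilon_i|)$, the signs are independent and uniform. Hoeffding's inequality and a union bound over the polynomially many grid points give, almost surely for large $n$,
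$$|S-S_n'|\le C\Big(\ell\sum d_i^2\Big)^{1/2}\le C(\delta\ell Q)^{1/2},$$
with $C$ independent of $\delta$. Let $\delta\to0$ and then $s\downarrow\kappa^*$. □

**Proof of Theorem 2.2.** Write $\hat\theta=\hat m_{n,k}(x)-m(x)$, $\hat Q=\hat v\sum K_i$ and $\hat W=\hat w\sum K_i$. The statistic in $\hat D_n^\pm$ equals $\pm\hat\theta\hat W/(2\ell\kappa\hat Q)^{1/2}$.

Lemmas 3.2 and 3.4 give $\hat\theta=o(k)$ and $\hat\theta=o((Q/N)^{1/2})$. Since $\psi_k$ is $1$-Lipschitz,
$$|\hat Q^{1/2}-Q^{1/2}|\le\Big(\sum K_i\Big)^{1/2}(|\hat\theta|+Ch)=o(Q^{1/2}).$$
By Fact 1, uniformly in $\theta\in\mathbb R$,
$$\sum K_i\mathbf 1\{|Y_i-m(x)-\theta|\le k\}=Ng(x)\{\mathbb P(|\varepsilon-\theta|\le k)+o(1)\}.$$
The distribution function of $\log|\varepsilon|$ is uniformly continuous and $\hat\theta=o(k)$, so $\hat W=Ng(x)w_k(1+o(1))$. Using Lemmas 3.2 and 3.4 again, we obtain
$$\frac{\hat\theta\hat W}{(2\ell\kappa\hat Q)^{1/2}}=\frac S{(2\ell\kappa Q)^{1/2}}+o(1).\tag{3.9}$$

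(i) The upper bound is now Lemma 3.4. For the lower bound take $k=1$, so that $(2\ell\kappa Q)^{1/2}\sim\zeta$. As $\psi_1$ is bounded, (3.3) holds for the summands of $S/\zeta$ without truncation. By Fact 2 and Lemma 3.1, for each $y<1$, eventually $\sup_x\pm S/\zeta>y$.

(ii) For fixed $M$, Fact 1 gives $Q\ge Q_n(x,k\wedge M)=Ng(x)v_{k\wedge M}(1+o(1))$. Since $v_{k\wedge M}/v_k\ge v_M/\sigma^2$, letting $M\to\infty$ yields $(2\ell\kappa Q)^{1/2}\ge(1-o(1))\zeta$. By the Cauchy–Schwarz inequality and Lemma 3.3,
$$|S|\le\zeta|G_n(x,k)|+\{\|K\|_\infty|\mathcal O_n(x)|\,Q\}^{1/2}\le(1+o(1))(2\ell\kappa Q)^{1/2}.$$

(iii) If $\kappa^*=\kappa$, take normal errors. For fixed $M$, the argument in (i) applies to every $k\le M$. It also applies with $k=\infty$: (3.3) then holds for the untruncated summands by the Gaussian moment generating function, while $Q_n(x,\infty)=Ng(x)\sigma^2(1+o(1))$ by Bernstein's inequality on a polynomially fine grid.

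Suppose now that $\kappa^*>\kappa$, and let $s\in(\kappa,\kappa^*)$. The function $\Gamma(\cdot,s)$ vanishes at $0$, takes a positive value, and is nonpositive on $[2/s,\infty)$. So it has a positive maximum at some $a=a(s)>0$. Define
$$B(s)=\int\tfrac12a^2sK\cosh(aK)\,e^{-a^2sK/2}.$$
The equation $\partial_a\Gamma=0$ reads
$$\int aK\sinh(aK)\,e^{-a^2sK/2}=2B(s).\tag{3.10}$$

Choose a sequence $s_j\in(\kappa,\kappa^*)$ with supremum $\kappa^*$ that takes each of its values infinitely often. In (3.5) take
$$p_j=\frac1{g_0B(s_j)\tau_{n_j}^2},\qquad t_j=(j!/p_j)^{1/2}.$$
Here $n_j$ increases so fast that $p_1\le1/4$, $t_j\ge e^{j^2}$, and $p_j\le\min\{p_{j-1}/j,\ 1/(j^2n_{j-1})\}$ for $j\ge2$. Then $t_j\ge jt_{j-1}$ and $\sum_{i>j}p_i\le2p_{j+1}$. For $q<2$ we have $\sum p_jt_j^q=\sum j!\,t_j^{q-2}<\infty$, so $\mathbb E|\varepsilon|^q<\infty$.

Fix a value $s$ of the sequence and let $j\to\infty$ with $s_j=s$. Take $n=n_j$, $k=t_j+1$, $\lambda=a/t_j$ and $x\in\mathcal X_n$. The components of (3.5) of index at least $j$ have total mass $p_j(1+o(1))$, and on them $\lambda|\psi_k(\varepsilon)|\to a$. On the other components $\lambda|\varepsilon|\to0$ uniformly, and their contribution to $N\lambda^2\mathbb E\psi_k^2(\varepsilon)$ is $O(N(j-1)!/t_j^2)=o(\ell)$. Put
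$$Z_n=(Z_{n,1},Z_{n,2})=\Big(\frac{\lambda S}\ell,\ -\frac{\lambda^2sQ}{2\ell}\Big).$$
Since $Ng_0p_j=\ell/B(s)$, for the Poisson sample $Z_n$ satisfies Fact 2 with
$$\Lambda(\alpha_1,\alpha_2)=\frac1{B(s)}\int\big\{\cosh(\alpha_1aK)\,e^{-\alpha_2a^2sK/2}-1\big\}.$$
By (3.10), $\nabla\Lambda(1,1)=(2,-1)$. The corresponding exponent in Fact 2 is $1-\Gamma(a,s)/B(s)<1$. By Lemma 3.1, any neighborhood of $(2,-1)$ eventually contains $Z_n$ for some $x\in\mathcal X_n$. Now
$$\frac S{(2\ell\kappa Q)^{1/2}}=\Big(\frac s\kappa\Big)^{1/2}\frac{Z_{n,1}}{2|Z_{n,2}|^{1/2}},$$
so (3.9) gives $\limsup\hat D_n^+\ge(s/\kappa)^{1/2}$. Let $s\uparrow\kappa^*$, and use symmetry for $\hat D_n^-$.

Finally, $\sum_jn_j\sum_{i>j}p_i<\infty$. So for large $j$ none of the first $n_j$ errors exceeds $t_j+1$ in absolute value. Then $S$ and $Q$ are unchanged for all larger $k$, including those for which $\hat m_{n,k}$ is the Nadaraya–Watson estimator. □

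**Proof of Proposition 2.1.** Let $b=a\kappa$ and $\alpha_\pm=b\pm b^2/2$. Define
$$\Phi(y)=\frac{\cosh(by)e^{-b^2y/2}-1}y=\frac12\int_0^{\alpha_-}e^{ty}\,dt-\frac12\int_0^{\alpha_+}e^{-ty}\,dt .$$
We claim that $\Phi$ is concave on $[0,2]$. As a function of $b$, $2\Phi''(y)$ vanishes at $b=0$ and has derivative
$$(1-b)\alpha_-^2e^{\alpha_-y}-(1+b)\alpha_+^2e^{-\alpha_+y}.$$
This is negative for $b\ge1$. For $0<b<1$, the inequality $(1-t)/(1+t)\le e^{-2t}$ bounds the ratio of the two terms:
$$\frac{1-b}{1+b}\Big(\frac{1-b/2}{1+b/2}\Big)^2e^{2by}\le e^{2b(y-2)}\le1 .$$
This proves the claim. If $\|K\|_\infty\le2\kappa$, Jensen's inequality for the probability measure $K(u)\,du$ gives
$$\kappa\,\Gamma(a,\kappa)=\int\Phi(K/\kappa)\,K\le\Phi(1)=e^{-b^2/2}\cosh b-1\le0 .$$
Hence $\kappa^*=\kappa$. An even log-concave kernel satisfies $K(u/2)^2\ge K(0)K(u)$, and integration gives $2\kappa\ge K(0)=\|K\|_\infty$.

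For the last claim, take $K(u)=(1-1/M)f_0(u)+Mf_0(M^2u)$ with $M>1$. This kernel is unimodal, satisfies $(A.3)$, and has $\kappa\le8/3$. It is at least $M/2$ on an interval of length $M^{-2}$. For fixed $s>0$,
$$\Gamma(1/s,s)\ge\tfrac12M^{-2}e^{M/(4s)}-2,$$
which is positive for large $M$. Thus $\kappa^*\to\infty$ as $M\to\infty$. □
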